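\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xcolor,mdframed}
\usepackage[colorlinks,linkcolor=purple,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{mdresult}{Main Result}
\newenvironment{mainresult}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}

\newcommand{\OLVCp}{\ensuremath{\mathrm{OLVC}_p}}
\newcommand{\BwKp}{\ensuremath{\mathrm{BwK}_p}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\load}{\mathbf{\Lambda}}
\newcommand{\pb}{\bar p}
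\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}

\title{Tight Memory Bounds for Online Learning with Vector Costs\\ and Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kesselheim and Singla [COLT'20] obtained an $O(\min\{p,\log d\})$ competitive ratio for online learning with $n$ actions and $d$-dimensional costs under the $\ell_p$ norm (\OLVCp), by reducing it to a one-dimensional problem. The one-dimensional problem is now known to need only polylogarithmic memory, but the reduction stores all $d$ loads. We determine how much of this memory is necessary.

For every fixed $p\in[2,\infty]$, we show that $\widetilde\Theta(\min\{n,d\}^{2/p}d^{1-2/p})$ bits are necessary and sufficient to attain their ratio. The lower bound holds for every polylogarithmic ratio, against an oblivious adversary, and even if costs are shown before the algorithm acts. The matching algorithm needs only bandit feedback. In particular, with $d$ actions it takes nearly $d$ bits to keep the $\ell_2$ norm of the load small, although this norm can be estimated with logarithmically many bits.

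For polynomially many actions we obtain the whole trade-off: with $s$ bits the optimal ratio is $\widetilde\Theta((d/s)^{1-1/p})$, both for \OLVCp{} and for adversarial Bandits with Knapsacks. Thus the $O(d\log T)$ ratio of Immorlica et al.\ [FOCS'19] cannot be improved beyond logarithmic factors in polylogarithmic memory.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}
\clearpage

\section{Introduction}

The textbook algorithms for online learning keep one weight for each of the $n$ actions. A recent line of work shows that this is unnecessary. Against an oblivious adversary, $\polylog(nT)$ bits suffice for sublinear regret over $T$ steps, with full feedback~\cite{PR23} and even with bandit feedback~\cite{BGWWZ26}. We ask what happens when the costs are vectors.

In \emph{online learning with vector costs} (\OLVCp), introduced by Kesselheim and Singla~\cite{KS20}, an oblivious adversary fixes matrices $C^{(1)},\dots,C^{(T)}\in[0,1]^{d\times n}$. In step $t$ the algorithm plays a distribution $x^{(t)}\in\Delta_n$, and its load becomes $\load^{(t)}=\load^{(t-1)}+C^{(t)}x^{(t)}$. It then sees $C^{(t)}$ (full feedback) or only $C^{(t)}x^{(t)}$ (bandit feedback). We compare
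\[
\ALG:=\E\|\load^{(T)}\|_p\qquad\text{with}\qquad \OPT:=\min_{x^*\in\Delta_n}\Big\|\sum_{t=1}^TC^{(t)}x^*\Big\|_p ,
\]
and call the algorithm $\alpha$-competitive if $\ALG\le\alpha\,\OPT+o(T)$. The optimal ratio is $\Theta(\min\{p,\log d\})$~\cite{KS20}. It is attained by pricing each dimension according to its load and handing the resulting scalar costs to a no-regret learner. The learner sees a single dimension, but the prices take $d$ counters. It is natural to hope that a sketch could replace them, since $\ell_p$ norms can be estimated in $\tO(d^{1-2/p})$ space~\cite{AMS99,IW05}.

\paragraph{The Model.} An \emph{$s$-bit algorithm} carries at most $s$ bits from one step to the next. It cannot inspect the loads. It knows $p,n,d,T$ and the current time, has a read-only random tape, and may compute freely within a step. Our lower bounds also show it $C^{(t)}$ \emph{before} it chooses $x^{(t)}$.

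Since memory may depend on $T$, we make the $o(T)$ term explicit. Our algorithms have additive terms of the form $\poly(n,d)\,T^{1-\Omega(1)}$, while our lower bounds hold for every $T\ge d^2$ and allow an additive term of $T/d$. Throughout, $d\ge4$, $p\in[2,\infty]$, $1/p+1/q=1$, and $\pb:=\min\{p,\log_2d\}$, so that $\|v\|_p\le\|v\|_{\pb}\le2\|v\|_p$ in up to $d$ dimensions. Tildes hide factors polylogarithmic in $ndT$ and, for finite $p$, factors depending on $p$.

\subsection{Online Load Balancing}

Think of the dimensions as machines and of the algorithm as a dispatcher. Our first result, proved in Theorems~\ref{thm:few}, \ref{thm:alg} and~\ref{thm:merge}, gives the memory that the dispatcher needs for every number of actions.

\begin{mainresult}\label{main:one}
For every fixed $p\in[2,\infty]$ and all $n\ge2$, the memory needed to be $O(\min\{p,\log d\})$-competitive for adversarial \OLVCp{} is
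\[
\widetilde\Theta\big(\min\{n,d\}^{2/p}\cdot d^{1-2/p}\big).
\]
The lower bound holds for every ratio polylogarithmic in $d$, and the upper bound uses only bandit feedback.
\end{mainresult}

With two actions, controlling the norm takes about as much memory as estimating it. Additional actions raise the cost by a factor $n^{2/p}$, until all $d$ loads must be stored. For $p=2$ the answer is $\widetilde\Theta(\min\{n,d\})$, even though scalar learning and norm estimation each take polylogarithmic memory.

The lower bound combines many norm estimation problems in such a way that solving a few of them does not help. For the upper bound, the obstacle is that the algorithm's actions depend on its own sketches, which voids their guarantees even against an oblivious adversary. We design a bandit learner whose entire run reveals only $\tO(n)$ bits about the prices. This is where the factor $n^{2/p}$ comes from.

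\subsection{Bandits with Knapsacks}

In \BwKp{} every action also earns a reward in $[0,1]$, there is a null action with no cost and no reward, and rewards stop once the $\ell_p$ norm of the load exceeds a budget $B$. Here $\ALG$ is the expected reward, $\OPT$ is the reward of the best fixed distribution until it exhausts the budget, and $\alpha$-competitive means $\ALG\ge\OPT/\alpha-o(T)$. As in~\cite{KS20}, the additive term may scale with $\OPT/B$. For $p=\infty$, Immorlica et al.~\cite{ISSS19} gave the ratio $O(d\log T)$, and \cite{KS20} replaced $d$ by $\log d$. Our second result, proved in Theorems~\ref{thm:many} and~\ref{thm:merge}, shows that every such improvement must be paid for in memory.

\begin{mainresult}\label{main:two}
Let $n$ be at least a sufficiently large polynomial in $d$, and let $\polylog(ndT)\le s\le d$. For both adversarial \BwKp{} and adversarial \OLVCp, every $s$-bit algorithm has competitive ratio $\Omega\big((d/s)^{1-1/p}\big)$. This is tight up to polylogarithmic factors.
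\end{mainresult}

The matching algorithm adds up the dimensions in about $s$ fixed groups. So with many actions, no sketch does substantially better than merging resources. Our results leave open the exact trade-off when there are few actions and the ratio is polynomial in $d$, and the memory needed for \BwKp{} with few actions.

\subsection{Further Related Work}

Memory bounds for the experts problem were initiated in~\cite{SWXZ22} and developed in~\cite{PZ23,PR23}; see \cite{BGWWZ26,BCC26} for bandits. Peng and Rubinstein~\cite{PR23} show that about $\sqrt n$ bits are needed for sublinear regret against an adaptive adversary. Our adversary is oblivious, and we rule out large multiplicative guarantees as well. The reduction of~\cite{KS20} was extended to other norms in~\cite{KMS23}, with no limit on memory. Streaming algorithms for vector scheduling~\cite{CV19} summarize the input and make no online decisions. We know of no earlier memory bounds in terms of $d$ for \OLVCp{} or \BwKp.

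We use several known ideas. The $\widetilde\Omega(d^{1-2/p})$ bound for norm estimation is due to~\cite{BJKS04,CKS03}, and Lemma~\ref{lem:plant} is a one-way version of the Hellinger distance arguments in~\cite{BJKS04,Jay09,BGMNW16}. Removing advice by guessing it and playing many independent challenges, as in Lemma~\ref{lem:win}, is standard (e.g., \cite{CGLQ20,PR23}). Our algorithm builds on the pricing and doubling of~\cite{KS20}, the level sets of Indyk and Woodruff~\cite{IW05}, and log-barrier bandit algorithms~\cite{FLLST16}. Taking a union bound over output sequences, and discarding a sketch after one answer, both come from adversarially robust streaming~\cite{BJWY22}.

\section{Our Approach via Planted Instances}\label{sec:approach}

Both lower bounds use random instances with $R\le T$ \emph{stages}. A stage repeats one matrix for $L:=\lfloor T/R\rfloor$ steps. The stages cover $T':=RL\ge T/2$ steps, and all remaining costs and rewards are zero. We prove bounds on average over the instance for every fixed random tape, so we may treat the algorithm as deterministic. Then its memory $M_r$ after stage $r$, and everything it plays during that stage, are functions of $M_{r-1}$ and the matrix of the stage. In particular, long stages are of no help to it.

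\paragraph{Planting.} Let $X_{r,j}$, for $r\in[R]$ and $j\in[N]$, be independent random variables with finite ranges. Each has a distinguished value, which it takes with probability $\rho$. Write $X_r=(X_{r,j})_j$, let $M_0$ be constant, and let $M_r=f_r(M_{r-1},X_r)\in\{0,1\}^s$. To \emph{plant} $j$ is to set $X_{r,j}$ to its distinguished value for all $r$. Partition $[N]$ into blocks of size $D$. Let $P_r$ be the law of $(M_{r-1},X_r)$, and let $P_r^b$ be its law when a uniformly random index of block $b$ is planted.

\begin{lemma}\label{lem:plant}
For every $r$, the average of $\TV(P_r,P_r^b)$ over the blocks $b$ is at most
\[
4\sqrt{\frac{Rs}{\rho N}}+\frac1{\sqrt{\rho D}}.
\]
\end{lemma}

\begin{proof}
Expectations are taken without planting. Given $M_{r-1}$, let $Q_r$ be the law of $M_r$, and let $Q_r^j$ be its law conditioned on $X_{r,j}$ taking the distinguished value. Given $M_{r-1}$, the mutual information between $X_{r,j}$ and $M_r$ is at least $\rho\,\KL(Q_r^j\|Q_r)$. By independence, these mutual informations sum to at most the entropy of $M_r$. Hence $\sum_j\KL(Q_r^j\|Q_r)\le s/\rho$.

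Fix $j$ and let $\xi_r:=\sqrt{Q_r^j(M_r)/Q_r(M_r)}-1$. Conditioned on $M_1,\dots,M_{r-1}$,
\[
-2\,\E[\xi_r]~=~\E[\xi_r^2]~=~\sum_{\mu}\Big(\sqrt{Q_r^j(\mu)}-\sqrt{Q_r(\mu)}\Big)^2~\le~\KL(Q_r^j\|Q_r).
\]
So the numbers $\eta_j:=\E\sum_r\xi_r^2$ have average at most $Rs/(\rho N)$. Splitting $\sum_r\xi_r$ into a martingale and its drift gives $\E|\sum_r\xi_r|\le\sqrt{\eta_j}+\eta_j/2$.

Planting $j$ multiplies the probability of $(M_1,\dots,M_R)$ by $\prod_r(1+\xi_r)^2$, and
\[
\Big(1-\prod_r(1+\xi_r)^2\Big)_+~\le~2\Big|\sum_r\xi_r\Big|+4\sum_r\xi_r^2 .
\]
Indeed, the right side exceeds $1$ if some $\xi_r<-1/2$. Otherwise we use $\ln(1+\xi)\ge\xi-\xi^2$ and $e^z\ge1+z$. Taking expectations, planting $j$ changes the law of the memory states by at most $\min\{1,2\sqrt{\eta_j}+5\eta_j\}\le4\sqrt{\eta_j}$ in total variation.

For a fixed planted index, $M_{r-1}$ and $X_r$ are independent. So we may replace the law of $M_{r-1}$ by the unplanted one, and by concavity the average error is at most the first term of the lemma. It remains to compare the laws of $X_r$. Their likelihood ratio is $Y/(\rho D)$, where $Y\sim\Bin(D,\rho)$ counts the distinguished values in the block, and $\E|Y/(\rho D)-1|\le1/\sqrt{\rho D}$.
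\end{proof}

In \S\ref{sec:few} we plant dimensions that the algorithm should avoid. In \S\ref{sec:many} we plant the action that it should play.

\section{Load Balancing}

\subsection{The Lower Bound}\label{sec:few}

\begin{theorem}\label{thm:few}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $\alpha\ge1$, $T\ge d$, and
\[
1\le s\le\frac{\min\{n,d\}^{2/p}\,d^{1-2/p}}{(C\pb\alpha)^{16}}.
\]
Then every $s$-bit algorithm for \OLVCp{} has an instance with $\ALG>\alpha\,\OPT+T/d$.
\end{theorem}

In the instance, about half of the actions hit one hidden dimension in every stage. A low load requires avoiding these actions while spreading over many of the others.

\paragraph{Parameters.} Let $\gamma:=200\pb\alpha$ and $D_0:=2^{18}\gamma^{10}$. For large $C$, the assumption $s\ge1$ gives $d\ge8D_0$. We use $n':=\min\{n,\lfloor d/(4D_0)\rfloor\}\ge2$ distinct actions and make the rest copies of the first. Let $D$ be the largest power of two not exceeding $d/(2n')$, so $D\ge d/(4n')\ge D_0$. Let $R$ be the power of two in $[\gamma D^{1/p},2\gamma D^{1/p})$. Then
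\[
\frac RD\le\frac{2\gamma}{\sqrt D}\le\frac1{256\gamma^4}
\qquad\text{and}\qquad
n'D^{1-2/p}\ge\frac{\min\{n,d\}^{2/p}d^{1-2/p}}{32D_0}\ge2^{14}\gamma^6s .
\]
From now on we write $n$ for $n'$. The two bounds give
\begin{equation}\label{eq:params}
4R\sqrt{\frac{s}{nD}}+\sqrt{\frac RD}~\le~\frac1{8\gamma^2}.
\end{equation}

\paragraph{The Instance.} Each action owns $D$ \emph{fixed} and $D$ \emph{random} dimensions, and has zero cost elsewhere. Its fixed dimensions are split into $R$ equal parts, and in stage $r$ it has unit cost on the $r$-th part and zero cost on the other parts. On each of its random dimensions, it has cost $1$ with probability $1/R$ and cost $0$ otherwise, independently in each stage. Finally, each action is independently \emph{bad} with probability $1/2$. For a bad action we choose one of its random dimensions uniformly, call it the \emph{needle}, and set the cost there to $1$ in every stage. Let $G$ be the set of actions that are not bad.

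\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $U:=L\,D^{1/p}n^{-1/q}$, and let $\mathcal E$ be the event $|G|\ge n/3$.

We first bound $\OPT$. A variable $Y\sim\Bin(R,1/R)$ satisfies $\E Y^{\pb}\le(\pb/e)^{\pb}\,\E e^Y\le\pb^{\pb}$, since $\E e^Y\le e^{e-1}$ and $\pb\ge2$. Playing uniformly on $G$ therefore gives
\begin{equation}\label{eq:opt}
\E[\OPT\mid\mathcal E]~\le~\frac{3L}{n}\,\pb\,(2nD)^{1/\pb}~\le~6\pb\,U .
\end{equation}

Let $x_{r,i}$ be the algorithm's average weight on action $i$ in stage $r$. Call it \emph{big} if it exceeds $\gamma^2/n$, and let $\bar x_{r,i}:=x_{r,i}\cdot\ind[x_{r,i}\le\gamma^2/n]$. Define
\[
\mu_{\rm bad}:=\frac1R\sum_r\sum_{i\notin G}x_{r,i},\qquad
\mu_{\rm big}:=\frac1R\sum_{r,i}(x_{r,i}-\bar x_{r,i}),\qquad
\mu_{\rm rest}:=\frac1R\sum_r\sum_{i\in G}\bar x_{r,i}.
\]
These sum to at least $1$. The needles receive total load at least $LR\mu_{\rm bad}$, and there are at most $n$ of them. By H\"older's inequality, $\|\load^{(T)}\|_p\ge LR\mu_{\rm bad}n^{-1/q}\ge\gamma U\mu_{\rm bad}$. Similarly, there are at most $Rn/\gamma^2$ big weights, and each loads its own $D/R$ fixed dimensions. Since $q\le2$, this gives $\|\load^{(T)}\|_p\ge(D/R)^{1/p}LR\mu_{\rm big}(\gamma^2/(Rn))^{1/q}\ge\gamma U\mu_{\rm big}$. Thus
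\begin{equation}\label{eq:twoways}
\|\load^{(T)}\|_p~\ge~\gamma U\max\{\mu_{\rm bad},\mu_{\rm big}\}.
\end{equation}

Next we compare $\mu_{\rm rest}$ with $\mu_{\rm bad}$. Condition on $G=S$ for a nonempty set $S$, and on all costs of the actions outside $S$. The remaining random costs fit Lemma~\ref{lem:plant} with $\rho=1/R$ and $N=|S|D$, and planting in the block of action $i$ is the same as making $i$ bad. By Eq.~\eqref{eq:params}, the total variation distances sum over $i\in S$ to at most $4R\sqrt{|S|s/D}+|S|\sqrt{R/D}\le n/(8\gamma^2)$. Since $\bar x_{r,i}\in[0,\gamma^2/n]$, we get for every $r$ that
\[
\sum_{i\in S}\E[\bar x_{r,i}\mid G=S]~\le~\sum_{i\in S}\E\big[\bar x_{r,i}\mid G=S\setminus\{i\}\big]+\frac18 .
\]
Average over $r$, and sum over all $S$ with $|S|>n/2$ with weight $2^{-n}$. The map $(S,i)\mapsto(S\setminus\{i\},i)$ is injective and $|S|-1\ge n/3$, so
\[
\E\big[\mu_{\rm rest}\,\ind[|G|>n/2]\big]~\le~\E\big[\mu_{\rm bad}\,\ind[\mathcal E]\big]+\frac18 .
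\]
As $\Pr[|G|>n/2]\ge1/4$, it follows that $\E\big[(2\mu_{\rm bad}+\mu_{\rm big})\ind[\mathcal E]\big]\ge1/8$. By Eq.~\eqref{eq:twoways}, $\E[\ALG\mid\mathcal E]\ge\gamma U/24$. Together with Eq.~\eqref{eq:opt},
\[
\E[\ALG-\alpha\OPT\mid\mathcal E]~\ge~\frac{\gamma U}{100}~\ge~\frac{LR}{200n}~\ge~\frac{T}{400n}~>~\frac Td .
\]
Some instance in $\mathcal E$ attains at least this average.
\end{proof}

\subsection{A Matching Algorithm}

For $n\ge d$ or $p=\infty$, the lower bound is matched by Theorem~\ref{thm:merge} with $m=1$. The following theorem covers the remaining case.

\begin{theorem}\label{thm:alg}
For finite $p\ge2$ and $n\le d$, there is an $\tO(n^{2/p}d^{1-2/p})$-bit algorithm for \OLVCp{} with bandit feedback that guarantees $\ALG\le O(p)\cdot\OPT+\tO(n\,d^{1/p})$.
\end{theorem}

We round all costs down to multiples of $1/T$, which changes the norm of any load vector by at most $d^{1/p}$. The algorithm has two components. We state their guarantees now and prove them at the end of the section.

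The first is a \emph{learner} for scalar costs $c^{(t)}\in[0,1]^n$. It keeps positive integers $u_1,\dots,u_n$, all initially $n$, and plays $i_t=i$ with probability proportional to $1/u_i$. With probability $c^{(t)}_{i_t}$ it then takes a \emph{penalty}: it doubles $u_{i_t}$, and as long as $\sum_i1/u_i<1/2$, it subtracts $1$ from all the $u_i$.

\begin{lemma}\label{lem:learner}
Let $P$ be the number of penalties. For adaptively chosen costs and every fixed $x^*\in\Delta_n$,
\[
\E P~=~\E\sum_tc^{(t)}_{i_t}~\le~3\,\E\sum_t\langle c^{(t)},x^*\rangle+3n\ln(3T).
\]
The learner's state takes $O(n\log(2n)+P)$ bits.
\end{lemma}

The second is a \emph{detector}, which notices when coordinates of a growing vector cross a threshold. The vector $v^{(t)}$ has at most $d$ coordinates and starts at zero. Its increments are multiples of $1/T$ in $[0,1]$ and may depend on the detector's earlier outputs.

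\begin{lemma}\label{lem:detector}
Let $\kappa\ge1$ be an integer, let $\lambda,V>0$, and let $\eps,\delta,\beta\in(0,1)$. There is a detector that maintains a growing set $H^{(t)}$ of coordinates using $(\kappa+V)\cdot\poly(1/\eps,1/\delta,\log(\kappa dT/\beta))$ bits. With probability at least $1-\beta$, the following hold at every time $t$ with $\sum_j\min\{v^{(t)}_j/\lambda,1\}^2\le V$.
\begin{enumerate}
\item[(i)] Fewer than $\eps\kappa$ coordinates $j\in H^{(t)}$ have $v^{(t)}_j<(1-\delta)\lambda$.
\item[(ii)] If $|H^{(t)}|\le\kappa$, then fewer than $\eps\kappa$ coordinates are \emph{late}, meaning that $v_j^{(t')}\ge(1+\delta)\lambda$ and $j\notin H^{(t')}$ for some $t'\le t$.
\end{enumerate}
\end{lemma}

\paragraph{The Algorithm.} Set
\begin{gather*}
\eta:=10^{-3},\quad J:=\lceil\log_2(d/\eta)\rceil,\quad \eps:=\frac{\eta}{J+1},\quad \delta:=\frac1{2p},\quad \beta:=\frac{1}{20T^2(J+1)},\quad \theta:=\frac{10^{-5}}p,\\
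A:=\Big\lceil\frac{3n\ln(3T)}\theta\Big\rceil,\quad K:=\Big\lceil\frac3\eps\ln\big(160(J+1)(T+1)^{A+3}\big)\Big\rceil,\quad V:=48K^{2/p}d^{1-2/p}.
\end{gather*}
Note that $A,K=\tO(n)$ and $2^{-1/p}\le1-\delta\le1+\delta\le2^{1/p}$. The algorithm runs in phases with targets $Z=Z_0,2Z_0,4Z_0,\dots$, where $Z_0:=2^{J/p}A$. Each phase uses fresh randomness. Within a phase, we measure time and load from its start.

For each level $\ell\in\{0,\dots,J\}$ let $\lambda_\ell:=2^{-\ell/p}Z$ and $\kappa_\ell:=\min\{2^\ell,K\}$. Read from the random tape a set $S_\ell$ that contains each dimension independently with probability $\kappa_\ell2^{-\ell}$. Run a detector with parameters $\kappa_\ell,\lambda_\ell,V,\eps,\delta,\beta$ on the load restricted to $S_\ell$, and call its output $H_\ell\subseteq S_\ell$. Define a potential and prices by
\[
\widehat F:=\sum_{\ell=0}^J\frac{|H_\ell|}{\kappa_\ell}\qquad\text{and}\qquad y_j:=\sum_{\ell=0}^J\frac{\ind[j\in H_\ell]}{\kappa_\ell\lambda_\ell}.
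\]
The learner chooses the actions, using the costs $c_i^{(t)}:=A\langle y^{(t-1)},C^{(t)}e_i\rangle$. The phase is \emph{abandoned} as soon as $\widehat F\ge1$ or the learner has taken $A$ penalties. Until then, $c_i^{(t)}\le A\widehat F/\lambda_J\le1$. Let $\tau$ be the last step of the phase, and let $\Pi:=\sum_{t\le\tau}\langle y^{(t-1)},C^{(t)}e_{i_t}\rangle$ be the total price paid.

The load depends on the sets $S_\ell$. The first claim shows that they remain representative nonetheless.

\begin{claim}\label{cl:sample}
With probability at least $1-1/(20T^2)$, the following holds for all $t\le\tau$, all $\ell$, and each of the four functions $\phi(z)=\min\{z,1\}^p$ and $\phi(z)=\ind[z\ge2^{a/p}]$ with $a\in\{-1,1,2\}$:
\[
\frac\mu2-\eps\kappa_\ell~\le~\sum_{j\in S_\ell}\phi\big(\Lambda^{(t)}_j/\lambda_\ell\big)~\le~2\mu+\eps\kappa_\ell,\qquad\text{where }\mu:=\frac{\kappa_\ell}{2^\ell}\sum_{j=1}^d\phi\big(\Lambda^{(t)}_j/\lambda_\ell\big).
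\]
\end{claim}
\begin{proof}
If $\kappa_\ell=2^\ell$, the sum equals $\mu$. So assume $\kappa_\ell=K$. Fix the uniform random numbers with which the learner samples its actions. The actions are then determined by the set of steps with a penalty, and there are at most $(T+1)^A$ such sets. For each fixed set, the resulting loads do not depend on $S_\ell$, and by Chernoff bounds each inequality fails with probability at most $e^{-\eps K/3}$. A union bound over the sets, times, levels, functions and the two inequalities gives the claim.
\end{proof}

Call a phase \emph{successful} if the conclusions of Claim~\ref{cl:sample} hold and all detectors satisfy Lemma~\ref{lem:detector}. This has probability at least $1-1/(10T^2)$.

\begin{claim}\label{cl:phase}
In a successful phase, $\|\load^{(\tau)}\|_p\le4Z$. If moreover $\widehat F\ge1$ at time $\tau$, then $\Pi\ge1/(200p)$.
\end{claim}
\begin{proof}
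At any time $t\le\tau$, let $z_j:=(\Lambda_j/Z)^p$, and define
\[
F:=\sum_j\min\{z_j,1\}\qquad\text{and}\qquad F_a:=\sum_\ell\frac{|\{j\in S_\ell:\Lambda_j\ge2^{a/p}\lambda_\ell\}|}{\kappa_\ell}.
\]
The function $g(z):=\sum_{\ell=0}^J2^{-\ell}\,\ind[z\ge2^{-\ell}]$ lies between $\min\{z,1\}-2^{-J}$ and $2\min\{z,1\}$. Claim~\ref{cl:sample} compares $F_a$ with $\sum_jg(2^{-a}z_j)$. Using $d2^{-J}\le\eta$, we obtain
\begin{equation}\label{eq:F}
F_{-1}\le8F+\eta,\qquad F_1\ge F/4-2\eta,\qquad F_2\ge F/8-2\eta .
\end{equation}
Whenever $\|\load\|_p\le4Z$, Claim~\ref{cl:sample} also gives $\sum_{j\in S_\ell}\min\{\Lambda_j/\lambda_\ell,1\}^p\le3\cdot4^pK$. By H\"older's inequality the corresponding sum of squares is at most $V$, so the guarantees of all detectors apply.

We prove $\|\load^{(t)}\|_p\le4Z$ by induction. Suppose it holds at some $t<\tau$. Then $\widehat F<1$, so (ii) applies at every level and gives $F_1\le\widehat F+\eta$. By Eq.~\eqref{eq:F}, $F\le4.5$. At level $0$ we have $S_0=[d]$, $H_0=\emptyset$, and no late coordinates, so $z_j\le2$ for all $j$. Hence $\|\load^{(t)}\|_p\le(2F)^{1/p}Z\le3Z$. The next step adds at most $d^{1/p}\le Z$.

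Now suppose $\widehat F\ge1$ at time $\tau$. By (i), $F_{-1}\ge1-\eta$, and Eq.~\eqref{eq:F} gives $F_2\ge1/64-3\eta$. Consider a coordinate $j\in S_\ell$ that is counted in $F_2$ and is not late at level $\ell$ at time $\tau-1$. It is in $H_\ell$ from the step in which its load first reaches $2^{1/p}\lambda_\ell$. After that step its load grows by at least $(2^{2/p}-2^{1/p})\lambda_\ell-1\ge\lambda_\ell/(2p)$, because $\lambda_\ell\ge A\ge6p$. So the pair $(\ell,j)$ contributes at least $1/(2p\kappa_\ell)$ to $\Pi$. By (ii) at time $\tau-1$, we get $\Pi\ge(F_2-\eta)/(2p)\ge1/(200p)$.
\end{proof}

\begin{claim}\label{cl:abandon}
A phase with $Z\ge\OPT/\theta$ is abandoned with probability at most $1/4$.
\end{claim}
\begin{proof}
Let $\load^*$ be the load of the optimal $x^*$ over all $T$ steps. Prices only grow, so the price of playing $x^*$ throughout the phase is at most
\[
\langle y^{(\tau-1)},\load^*\rangle=\sum_\ell\sum_{j\in H_\ell^{(\tau-1)}}\frac{\Lambda_j^*}{\kappa_\ell\lambda_\ell}.
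\]
The terms with $\Lambda_j^*\le\theta\lambda_\ell$ sum to at most $\theta$, since $\widehat F<1$ at time $\tau-1$. For the other terms we enlarge $H_\ell$ to $S_\ell$. Their expected sum is then at most
\[
\sum_j\Lambda_j^*\sum_{\ell:\,\lambda_\ell<\Lambda_j^*/\theta}\frac{\lambda_\ell^{p-1}}{Z^p}~\le~4\theta\Big(\frac{\OPT}{\theta Z}\Big)^p~\le~4\theta,
\]
because the inner sum is geometric with ratio at most $2^{-1/2}$. Lemma~\ref{lem:learner}, with zero costs after $\tau$, gives $\E P=A\,\E\Pi\le16\theta A$. By Claim~\ref{cl:phase}, an abandoned phase is unsuccessful, or has $P\ge A$, or has $\Pi\ge1/(200p)$. By Markov's inequality, the total probability is at most $1/10+16\theta+3200p\theta\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The memory is $\tO(A+K+V)=\tO(n^{2/p}d^{1-2/p})$, as $n\le d$. Let $Z^*\le Z_0+2\OPT/\theta$ be the first target that is at least $\OPT/\theta$. By Claim~\ref{cl:abandon}, the target $2^iZ^*$ is reached with probability at most $4^{-i}$. So the expected sum of all targets used is at most $3Z^*$, and successful phases contribute at most $12Z^*$ to $\ALG$ by the triangle inequality. There are at most $T$ phases, so with probability at most $1/(10T)$ one of them is unsuccessful. This adds at most $d^{1/p}$. Finally, $Z_0=\tO(nd^{1/p})$.
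\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
A subtraction occurs only when $\sum_i1/u_i<1/2$. Then all $u_i\ge3$, and the sum stays below $1$ afterwards. Thus $\sum_i1/u_i\in[1/2,1]$ between steps, and action $i$ is played with probability at most $2/u_i$. Let $W_i$ be the total increase of $u_i$ due to doublings. It follows that $\E W_i\le2\,\E\sum_tc_i^{(t)}\le2T$.

Let $N$ be the number of subtractions. At the end, $u_i=n+W_i-N\ge0$ for all $i$, so $N\le n+\sum_ix_i^*W_i$. Each penalty raises $\sum_i\ln u_i$ by $\ln2$, and each subtraction lowers it by at most $\sum_i1/(u_i-1)\le1$. Hence $P\ln2\le N+\sum_i\ln(1+W_i/n)$. By Jensen's inequality,
\[
\ln2\cdot\E P~\le~n+2\,\E\sum_t\langle c^{(t)},x^*\rangle+n\ln(1+2T),
\]
which implies the bound. The memory bound follows from $\sum_i\log_2u_i\le n\log_2n+P$.
\end{proof}

\begin{fact}[CountSketch~\cite{CCF04}]\label{fact:cs}
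There is a random linear sketch with $O(w\log(d/\beta'))$ counters, each a signed sum of coordinates, with the following property. For every fixed $v\in\mathbb R^d$, with probability at least $1-\beta'$ it estimates all coordinates within $\|v_{-w}\|_2/\sqrt w$. Here $v_{-w}$ is $v$ without its $w$ largest entries in absolute value.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:detector}]
Let $a:=\lceil\eps\kappa\rceil$ and $k:=\lceil\log_2d+4/\eps\rceil+1$. Fix an assignment of each coordinate to at most $k$ out of $4\kappa$ \emph{cells}, such that any $a$ coordinates together belong to more than $2\kappa$ cells. One exists, since a random assignment fails with probability at most $d^a2^{4\kappa}2^{-ka}<1$.

Let $V':=kV/(\eps\kappa)$. Each cell keeps an independent CountSketch of its coordinates, with $w=\lceil V'/\delta^2\rceil$ and $\beta'=\beta/(4\kappa T)$. After each update we visit the cells in a fixed order. If a cell estimates some coordinate outside $H$ to be at least $\lambda$, it adds one such coordinate to $H$ and \emph{retires} for good. This uses the stated memory.

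Call a cell \emph{overloaded} if $\sum_j\min\{v_j/\lambda,1\}^2>V'$, where the sum is over its coordinates. An overloaded cell stays overloaded. At any time $t$ as in the lemma, fewer than $\eps\kappa$ cells are overloaded. A cell that is not overloaded has at most $V'\le w$ entries above $\lambda$, and the squares of its other entries sum to at most $V'\lambda^2$. So its error bound in Fact~\ref{fact:cs} is at most $\delta\lambda$.

To handle adaptivity, fix a cell and consider the run in which this cell never adds anything to $H$. There the vectors $v^{(t)}$ are independent of its sketch, so Fact~\ref{fact:cs} applies at each time. The real run agrees with this one up to the moment the cell retires. Hence, with probability at least $1-\beta$, every estimate consulted in a cell that is not overloaded has error at most $\delta\lambda$.

Each cell adds at most one coordinate, so (i) follows. For (ii), every cell of a late coordinate is retired or overloaded by time $t$, since otherwise it would have retired at time $t'$. There are at most $|H^{(t)}|+\eps\kappa\le2\kappa$ such cells. So at most $a-1<\eps\kappa$ coordinates are late.
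\end{proof}

\section{Bandits with Knapsacks}\label{sec:many}

We now allow polynomially many actions and obtain the optimal dependence on the ratio. One construction handles both problems.

\begin{theorem}\label{thm:many}
There are absolute constants $c,C>0$ with the following property. Let $s\ge\ln d$, $n\ge d^C$, $T\ge d^2$, and $1\le\alpha\le c\,(d/s)^{1-1/p}$. Then every $s$-bit algorithm for \OLVCp{} has an instance with $\ALG>\alpha\,\OPT+T/d$. Every $s$-bit algorithm for \BwKp, even if it is given $\OPT$, has an instance with $\ALG<\OPT/\alpha-T/d$.
\end{theorem}

This time there are more needles than the algorithm can remember, and a single action avoids all of them. The null action creates a difficulty: if a stage involved only one needle, the algorithm could wait for the needles that it does remember. We therefore put logarithmically many needles in each stage. This is enough to make waiting useless, and few enough to hide the good action among polynomially many random ones.

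\paragraph{The Instance.} Let
\[
m:=\Big\lfloor\frac d{200s}\Big\rfloor,\qquad h:=\lceil64\ln m\rceil,\qquad k:=\Big\lceil\frac{128s}h\Big\rceil,\qquad R:=\lceil3\ln d\rceil\,km .
\]
For small $c$ we have $m\ge m^{1/q}\ge1000\alpha$. Since $h\le65s$, we have $hkm\le d$, and also $R\le d^2$. Arrange $hkm$ of the dimensions into $h$ \emph{families}, each consisting of $k$ \emph{groups} of $m$ dimensions. In each group choose a needle uniformly and independently, and let $\sigma$ denote these choices.

Given $\sigma$, the stages are independent. In a stage, each family picks a uniformly random group, and in it a uniformly random \emph{decoy} different from the needle. This gives $h$ pairs, each consisting of a needle and a decoy. Every non-null action picks one dimension from each pair by an independent fair coin. It has unit cost on these $h$ dimensions and zero cost elsewhere. For \BwKp{} it also has reward $1$. This defines the \emph{unplanted} instance. In the \emph{planted} instance, one uniformly random non-null action instead picks all $h$ decoys in every stage.

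For \BwKp{} we run the algorithm as if the budget never ran out; the real run is a prefix of this one. Let $\mu_r\le L$ be the total weight it puts on non-null actions in stage $r$. We say that it \emph{wins} the stage if the needles receive total load less than $h\mu_r/16$ during it.

\begin{lemma}\label{lem:win}
In the planted instance, each stage is won with probability at most $2/m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Recall that $T'=RL\ge T/2$, and let
\[
B:=\frac{4T'}{km}(hkm)^{1/p}=\frac{4T'h}{(hkm)^{1/q}}>\frac Td .
\]
The number of stages in which a given non-needle is a decoy is binomial with mean at most $2R/(km)$. Since $2R/(km)\ge6\ln d$, this number exceeds $4R/(km)$ with probability at most $d^{-2}$. So the event $\mathcal E$ that the planted action has total load of norm at most $B$ has probability at least $1/2$. By Lemma~\ref{lem:win}, the number $W$ of stages won satisfies $\E[W\mid\mathcal E]\le4R/m$.

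Let $Y_r$ be the sum of $\mu_{r'}$ over the stages $r'\le r$ that are not won. H\"older's inequality on the $hk$ needles gives
\begin{equation}\label{eq:needles}
\|\load^{(rL)}\|_p~\ge~\frac{hY_r}{16(hk)^{1/q}}~=~\frac{m^{1/q}B}{64}\cdot\frac{Y_r}{T'} .
\end{equation}

For \OLVCp{} there is no null action, so $Y_R=T'-LW$. Then $\E[\ALG\mid\mathcal E]\ge m^{1/q}B/128\ge\alpha B+B$, while $\OPT\le B$ on $\mathcal E$.

For \BwKp{} with budget $B$, we have $\OPT=T'$ on $\mathcal E$. Apply Eq.~\eqref{eq:needles} to the last stage completed within budget. The reward is at most $64T'm^{-1/q}+L(W+1)$, so $\E[\ALG\mid\mathcal E]\le69T'm^{-1/q}$. On the other hand, $\OPT/\alpha\ge1000T'm^{-1/q}$, and the difference exceeds $T/d$.

In both cases, some instance in $\mathcal E$ is at least as bad as the average.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:win}]
We start with the unplanted instance. The two dimensions of a pair together receive load $\mu_r$ in the stage. Call the one with less load the algorithm's \emph{guess} for the needle, breaking ties by index. A wrong guess puts load at least $\mu_r/2$ on a needle, so a win requires fewer than $h/8$ wrong guesses.

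Let $w(\sigma,M)$ be the probability of winning stage $r$ from memory state $M$ when the needles are $\sigma$. Given $\sigma$, the stage is independent of $M_{r-1}$. So it is won with probability at most $\E_\sigma\max_Mw(\sigma,M)$.

Fix $M$, and let $g:=\lceil k/2\rceil$. Then $\E_\sigma[w(\sigma,M)^g]$ is the probability of winning $g$ copies of the stage that share $\sigma$, are otherwise independent, and all start from $M$. Reveal the copies one at a time, along with the needles of the groups they use. In the next copy, each family independently picks a group not seen before with probability at least $1/2$. Given the unordered pairs and the cost matrix, the needle in each such group is equally likely to be either member of its pair, independently across groups. So the number of wrong guesses stochastically dominates $\Bin(h,1/4)$. By Hoeffding's inequality, the copy is won with conditional probability at most $e^{-h/32}$. Therefore
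\[
\E_\sigma\max_Mw(\sigma,M)~\le~\Big(\sum_M\E_\sigma[w(\sigma,M)^g]\Big)^{1/g}~\le~2^{s/g}e^{-h/32}~\le~e^{-h/64}~\le~\frac1m,
\]
where we used $s/g\le2s/k\le h/64$.

To pass to the planted instance, condition on $\sigma$ and on the pairs of all stages. Let $X_{r,i}\in\{0,1\}^h$ record the choices of action $i$ in stage $r$, with ``all decoys'' as the distinguished value. Whether stage $r$ is won is now a function of $(M_{r-1},X_r)$. Apply Lemma~\ref{lem:plant} with $\rho=2^{-h}$ and a single block holding all $N\ge n-1$ non-null actions. Planting changes the winning probability by at most $5\sqrt{Rs2^h/N}$. This is at most $1/m$ once $N\ge25Rs2^hm^2$, which holds for $n\ge d^C$.
\end{proof}

The proof needs only $d^2m^{O(1)}\log d$ actions. For $s=d/\polylog(d)$ this is $d^2\,\polylog(d)$.

\appendix

\section{Upper Bounds by Merging Dimensions}

Here we match Theorem~\ref{thm:many} by merging dimensions and running a standard potential argument~\cite{AAG95,KS20}. One change is needed. The surrogate problem of~\cite{KS20} has an adaptive adversary, whereas learners with polylogarithmic memory need an oblivious one. We therefore freeze the prices within blocks of steps.

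\begin{fact}[\cite{BGWWZ26}]\label{fact:bandit}
For $n$ actions, $b\ge n$ steps, and oblivious costs in $[0,1]$, there is a bandit algorithm that, with probability at least $1-1/\poly(nb)$, has regret $nb^{2/3}\polylog(b)$ and uses $\polylog(nb)$ words of memory.
\end{fact}

If this algorithm would exceed its memory bound, we play arbitrarily instead. Its expected regret is $O(n\,b^{1-\Omega(1)})$. Assume $T\ge n^2$ and split time into blocks of length $b:=\lceil\sqrt T\rceil$. Let $\mathcal R=O(n\,T^{1-\Omega(1)})$ be $b$ plus the sum of the expected regret bounds over all blocks.

\begin{theorem}\label{thm:merge}
For every $m\in[d]$ there are $\tO(d/m)$-bit algorithms with bandit feedback that guarantee
\begin{align*}
\ALG&\le O(\pb\,m^{1/q})\cdot\OPT+O(\pb\,d\,\mathcal R)&&\text{for \OLVCp,}\\
\ALG&\ge\frac{\OPT}{O(\pb\,m^{1/q})}-O\Big(1+\frac{\pb\,d\,\OPT}B\Big)\mathcal R&&\text{for \BwKp, given $\OPT$ up to a factor of $2$.}
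\end{align*}
Without this estimate, the ratio for \BwKp{} grows by a factor $O(\log T)$.
\end{theorem}

\begin{proof}
Split the dimensions into $\lceil d/m\rceil$ groups of size at most $m$. For $v\ge0$ let $\hat v$ be its vector of group sums. Then $\|v\|_p\le\|\hat v\|_{\pb}\le\Gamma\|v\|_p$ for $\Gamma:=2m^{1/q}$.

Let $v_k$ and $v_k^*$ be the merged loads of the algorithm and of the optimal $x^*$ in block $k$. Let $z_0$ have all entries equal to $\pb bm$, and define $z_k:=z_{k-1}+v_k$ and $X_k:=\|z_k\|_{\pb}$. Note that $X_0\le2\pb bd$. The prices in block $k$ are $y_k:=z_{k-1}^{\pb-1}$, taken coordinate-wise. Since $v_k\le z_0/\pb\le z_{k-1}/\pb$,
\begin{equation}\label{eq:growth}
X_k^{\pb}-X_{k-1}^{\pb}~\le~3\pb\,\langle y_k,v_k\rangle .
\end{equation}
The price of an action in one step is the inner product of $y_k$ with its merged cost vector. It is at most $2dX_{k-1}^{\pb-1}$, and it is oblivious once we condition on the earlier blocks. Each block uses a fresh, suitably rescaled copy of the algorithm of Fact~\ref{fact:bandit}. We round the observed costs up to $O(\log(dT))$ bits, which is absorbed by the additive terms and constants. So the memory is $\tO(d/m)$.

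\paragraph{Load Balancing.} The learner minimizes the prices. Let $X$ be the final value of $X_k$. Prices only grow, so H\"older's inequality gives $\sum_k\langle y_k,v_k^*\rangle\le X^{\pb-1}\Gamma\,\OPT$. By Eq.~\eqref{eq:growth} and the regret bound,
\[
\E[X^{\pb}]~\le~\E[X^{\pb-1}]\cdot\big(X_0+3\pb\,\Gamma\,\OPT+6\pb\,d\,\mathcal R\big).
\]
The bound follows from $\ALG\le\E X$ and $\E X\cdot\E[X^{\pb-1}]\le\E[X^{\pb}]$.

\paragraph{Bandits with Knapsacks.} If $B<2X_0$, the claimed bound is trivial. Otherwise, let $E\in[\OPT/2,\OPT]$ be the estimate and let $\nu:=E/(2\Gamma B^{\pb})$. We play block $k$ only if $X_{k-1}\le B$, and use the null action otherwise. The merged load after a played block is at most $z_{k-1}$, so the budget is respected.

The learner maximizes reward minus $\nu$ times price. Let $g_k$ be the reward of $x^*$ in block $k$. Comparing in each block with the better of $x^*$ and the null action gives
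\[
\ALG~\ge~\E\sum_{k\text{ played}}\Big(\nu\langle y_k,v_k\rangle+\big(g_k-\nu\langle y_k,v_k^*\rangle\big)_+\Big)-\Big(1+\frac{d\,\OPT}B\Big)\mathcal R .
\]
If some block is skipped, Eq.~\eqref{eq:growth} shows that the first terms sum to at least $\nu(B^{\pb}-X_0^{\pb})/(3\pb)\ge E/(12\pb\Gamma)$. If none is skipped, consider the blocks that $x^*$ completes within budget. Their second terms sum to at least $\OPT-b-\nu\Gamma B^{\pb}\ge\OPT/2-b$. This proves the bound.

Without an estimate, we choose $E$ to be a random power of two in $[1,T]$, as in~\cite{ISSS19,KS20}.
\end{proof}

\end{document}
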